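# Minimax Optimal Reinforcement Learning for Online Scheduling with Multi-Stage Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform serves $K$ tasks and wants to maximize its reward-to-cost ratio. Each task has one of $M$ types, drawn from an unknown distribution, and is an unknown episodic Markov decision process (MDP) with $S$ states, $A$ actions and $H$ steps. Xu et al. [2025] obtained regret $O(\sqrt{HMSA}\,(HK)^{3/4})$ for $K\ge HM^2S^2A^2$. We propose Root-Finding Value Iteration (RFVI), whose regret for every $K$ is
$$O\big(\theta_{\rm gap}\big[\sqrt{\kappa MSAHK}+\kappa MSAH\log^3(eK)\big]\big).$$
Here $\kappa=c_{\max}/c_{\min}$, $\theta_{\rm gap}$ is the width of the range of possible ratios, and the hidden constant is universal. The leading term contains no logarithm, and we prove that it is optimal in every parameter. RFVI also attains the optimal rate for each individual arrival distribution without knowing it. For ordinary episodic MDPs, our method reduces the number of episodes needed for logarithm-free minimax regret from $\tilde O(H^3S^3A)$ to $\tilde O(HSA)$.

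## 1 Introduction

A training job on a cloud server, or a customer in a promotion campaign, passes through several stages, each of which earns reward and consumes resources. Xu et al. [2025] modeled such tasks as episodic MDPs and measured the platform by its reward per unit cost. Their regret grows as $K^{3/4}$. We determine the optimal rate for their problem.

There are two challenges. Within a task, standard optimism costs logarithmic factors, and the known way to remove them needs a long burn-in. Across tasks, all decisions are coupled through an estimate of the optimal ratio. Underestimating this ratio favors expensive actions, which then receive extra weight in the objective. Smaller exploration bonuses make such underestimates more likely, so the two challenges must be handled together. Our contributions are as follows.

**Algorithm Design:** RFVI chooses a price for cost by solving a scalar equation in a nearly optimistic model. It sets the exploration rate of each type from the observed arrivals. It runs in polynomial time and does not need to know $K$.

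**Theoretical Analysis:** We bound all value estimates by a single envelope whose continuation values are independent of the current step's samples. The envelope controls both the failure of optimism and the error in the price. This yields a logarithm-free leading term and a remainder linear in $MSAH$ (Theorem 1). The resulting bound also improves on the best we know of for standard episodic reinforcement learning (Corollary 1).

**Lower Bound:** For every arrival distribution, we prove a lower bound that holds even when the distribution is known (Theorem 2). RFVI matches it within a universal constant for large $K$, and within $O(\log^{3/2}(eK))$ for all $K$.

## 2 Related Work

**Ratio maximization.** Replacing a ratio by a parametrized difference goes back to Dinkelbach [1967]. For heterogeneous single-stage tasks, Neely [2021] obtained $O(\sqrt K)$ regret when rewards and costs are known before each decision. Xu et al. [2024] obtained $O(K^{3/4})$ under bandit feedback. Suttle et al. [2021] proved asymptotic convergence for ratio MDPs. The closest work is Xu et al. [2025], whose model and regret we use. We know of no later improvement of their bound.

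**Minimax regret in episodic MDPs.** With rewards in $[0,1]$, the regret is $\Omega(\sqrt{H^3SAK})$ for $K\ge HSA$ [Domingues et al., 2021]. Two upper bounds represent the state of the art.

- Zhang et al. [2024] proved $O(\sqrt{H^3SAK\log^5(SAHK/\delta)})$ with probability $1-\delta$, for all $K$.
- Zamir et al. [2026] proved $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ in expectation.

The first has no burn-in and the second has no logarithm in its leading term. Both concern a fixed additive objective.

**Techniques we build on.** Bonuses that permit small failures of optimism come from MOSS [Audibert and Bubeck, 2009] and quasi-optimism [Lee and Oh, 2025]. Zamir et al. [2026] developed variance-aware MOSS bonuses for MDPs and controlled their failures using occupancy weights. Monotone backups are due to Zhang et al. [2021]. The use of doubling sample blocks with a union bound over their "profiles" is due to Zhang et al. [2024]. We also use the total-variance argument [Azar et al., 2017] and an exponential inequality of Cesa-Bianchi et al. [2007]. Our lower bound combines the waiting states of Domingues et al. [2021] with the change of measure of Auer et al. [2002].

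## 3 System Model

Task types are i.i.d. from an unknown distribution $p$ on $[M]$. The platform observes the type $m$ and an initial state drawn from an unknown distribution $\mu_m$. At step $h\in[H]$, action $a$ in state $s$ produces an outcome $(r,c,s')$, drawn afresh from an unknown distribution depending on $(m,h,s,a)$.

Rewards and costs lie in known ranges $0\le r_{\min}\le r\le r_{\max}$ and $0<c_{\min}\le c\le c_{\max}$. Write
$$\theta_{\min}=\frac{r_{\min}}{c_{\max}},\quad \theta_{\max}=\frac{r_{\max}}{c_{\min}},\quad \theta_{\rm gap}=\theta_{\max}-\theta_{\min},\quad \kappa=\frac{c_{\max}}{c_{\min}},\quad d=SAH.$$
We assume $\theta_{\rm gap}>0$, since otherwise all policies are optimal. Throughout, $a_\pm=\max\{\pm a,0\}$, and $O(\cdot)$ hides only universal constants.

**Convergence Gap & Regret:** A policy $\pi$ has ratio
$$\theta^\pi=\frac{\mathbb E\sum_{k\le K}\sum_h r^k_h}{\mathbb E\sum_{k\le K}\sum_h c_h^k}.$$
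With $\theta^*=\sup_\pi\theta^\pi$, define $Gap(K)=\theta^*-\theta^\pi$ and $\mathcal R(K)=K\cdot Gap(K)$. Every policy satisfies $\mathcal R(K)\le\theta_{\rm gap}K$.

**Complexity of the Arrivals:** For any vector $p\ge0$, define
$$\mathcal Q(p)=\Big\{q:\ 0\le q_m\le\kappa p_m,\ \sum_m q_m\le1\Big\},\qquad \Psi_p(K)=\max_{q\in\mathcal Q(p)}\sum_m\min\big\{Kq_m,\sqrt{\kappa dKq_m}\big\}.$$
One can read $q_m$ as the share of total cost attributable to type $m$, which can exceed $p_m$ by a factor of at most $\kappa$. By Cauchy–Schwarz, $\Psi_p(K)\le\min\{K,\sqrt{\kappa MdK}\}$, with equality for uniform $p$.

## 4 Algorithm Design

We first turn the ratio into a family of loss minimization problems indexed by a price. We then describe how to estimate their values and select the price.

### 4.1 Ratio Linearization

For a price $t\in[0,1]$, let $\theta(t)=\theta_{\min}+t\theta_{\rm gap}$ and define the step loss
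$$\ell_t(r,c)=\frac{(r_{\max}-r)+\theta(t)(c-c_{\min})}{Hc_{\max}\theta_{\rm gap}}.$$
It is nondecreasing in $t$ and lies in $[0,\rho_t/H]$, where $\rho_t=t+(1-t)/\kappa\in[1/\kappa,1]$. For one task, put
$$X=\frac{\sum_h(r_h-\theta_{\min}c_h)}{Hc_{\max}\theta_{\rm gap}}\ge0,\qquad Y=\frac{\sum_hc_h}{Hc_{\max}}\in[1/\kappa,1].$$
Its total loss is
$$L_t=(1-t)/\kappa+tY-X.\tag{1}$$
Since $L_0\ge0$, we have $X\le1/\kappa$. Together with $Y\le1$, this gives
$$\rho_tY\le L_t+1/\kappa.\tag{2}$$

Let $t^*$ be the maximum of $\mathbb EX/\mathbb EY$ over deterministic Markov policies. The minimum of $\mathbb E[t^*Y-X]$ over these policies is zero. By dynamic programming, it is also zero over all policies. Hence $\theta^*=\theta(t^*)$, each term $\mathbb E[t^*Y_k-X_k]$ lies in $[0,1]$, and
$$\mathcal R(K)=\theta_{\rm gap}K\,\frac{\sum_k\mathbb E[t^*Y_k-X_k]}{\sum_k\mathbb EY_k}\le\kappa\theta_{\rm gap}\sum_{k\le K}\mathbb E[t^*Y_k-X_k].\tag{3}$$
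By (1), the optimal expected loss at price $t^*$ equals $(1-t^*)/\kappa$. RFVI solves an estimated version of this equation.

### 4.2 Multi-Rate Value Iteration

Call $y=(m,h,s)$ a *node* and $x=(m,h,s,a)$ a *cell*. Add a root $o$ at step $0$, which is both a node and its only cell. Its outcome is the first node of the task, and its loss is zero. Write $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of a function $f$ of the outcome at $x$.

The algorithm works in phases. A phase of $n$ tasks uses
$$\gamma=10^{-3},\qquad \iota=4\log(2\kappa n),\qquad D=\lceil4\kappa n\rceil.$$
It has a set $\mathcal M_+$ of *active* types, each with a rate $\eta_m\le\gamma$. The root and the inactive types receive the rate $\eta_o=\min_{m\in\mathcal M_+}\eta_m$. A cell $x$ of type $m$ has rate $\eta_x=\eta_m$.

The root and the cells of active types are *stored*, meaning that their outcomes are recorded. Block $j\ge0$ of a stored cell consists of the outcomes of its visits $2^j,\dots,2^{j+1}-1$ in the phase. Let $\hat P_{x,j}$ and $\widehat{\mathrm{Var}}_{x,j}$ denote the mean and variance under the empirical distribution of this block.

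For $f$ with values in $[0,1]$, define
$$\mathcal T_{x,j}f=\Big[\hat P_{x,j}f-\min_i\Big(2\lambda_i\widehat{\mathrm{Var}}_{x,j}(f)+\frac{2\beta_i}{\lambda_i2^j}\Big)-\frac{\iota}{\gamma2^j}\Big]_+,\tag{4}$$
where $\lambda_i=2^i\eta_x$, $\beta_i=i+6$, and $i$ ranges over the nonnegative integers with $\lambda_i\le\gamma$.

Clearly $0\le\mathcal T_{x,j}f\le\sup f$. The operator is also monotone in $f$, because the derivative of $\hat Pf-2\lambda\widehat{\mathrm{Var}}(f)$ in one sampled value $f(z)$ is $2^{-j}(1-4\lambda(f(z)-\hat Pf))\ge0$.

> **Algorithm 1: RFVI**
>
> For $n=1,2,4,\dots$, serve the next $n$ tasks as follows.
>
> 1. **Active types.** Let $k_m$ count type $m$ among the $n-1$ earlier tasks. Set $\mathcal M_+=\{m:k_m\ge d\iota^2\}$. If it is empty, act arbitrarily throughout this phase.
> 2. **Rates.** Set $\hat p_m=4k_m/n$ on $\mathcal M_+$ and $\hat p_m=0$ elsewhere. Let $\hat q$ maximize $\sum_m\sqrt{q_m}$ over $\mathcal Q(\hat p)$. For active $m$, set $\eta_m=\min\{\gamma,\sqrt{\kappa d/(n\hat q_m)}\}$. Discard all earlier blocks.
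> 3. **For each task $k$ of the phase:**
>    - Using Algorithm 2, find the largest $t_k\in\{0,1/D,\dots,1\}$ with $V^{t_k}(o)\le(1-t_k)/\kappa$.
>    - Serve the task by minimizing $Q^{t_k}$ at each step, breaking ties in a fixed order. Then record its outcomes.

> **Algorithm 2: Multi-rate value iteration at price $t$**
>
> Set $V^t=0$ at step $H+1$. For $h=H,\dots,0$:
>
> 1. For an outcome $z$ leading to node $y'$, let $f^t(z)=\ell_t(z)+V^t(y')$.
> 2. For each cell $x$ at step $h$, let $Q^t(x)=\mathcal T_{x,j}f^t$, where $j$ is its last complete block. If $x$ is not stored or has no complete block, let $Q^t(x)=0$.
> 3. For each node $y$ at step $h$, let $V^t(y)$ be the minimum of $Q^t$ over its cells.

By induction, $0\le V^t\le\rho_t(H-h+1)/H$ at step $h\ge1$, so $f^t\in[0,1]$. Also $V^0(o)\le\rho_0=1/\kappa$, so $t_k$ exists. Since $V^t(o)$ is nondecreasing in $t$, bisection finds $t_k$. The vector $\hat q$ has the water-filling form $\hat q_m=\min\{\kappa\hat p_m,\tau\}$ for some $\tau>0$, so it is positive on $\mathcal M_+$.

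## 5 Theoretical Results

**Theorem 1.** *For every instance and every $K\ge1$, RFVI satisfies*
$$\mathcal R(K)=O\Big(\theta_{\rm gap}\Big[\Psi_p(K)+\kappa\sum_m\min\{Kp_m,\ d\log^3(eK)\}\Big]\Big).\tag{5}$$
*In particular,*
$$\mathcal R(K)=O\big(\theta_{\rm gap}\big[\sqrt{\kappa MSAHK}+\kappa MSAH\log^3(eK)\big]\big),\tag{6}$$
$$\mathcal R(K)=O\big(\theta_{\rm gap}\Psi_p(K)\log^{3/2}(eK)\big).\tag{7}$$

**Theorem 2.** *Fix $S\ge3$, $A\ge2$, $H\ge2$, $K\ge1$, the reward and cost ranges, and the arrival distribution $p$. For every algorithm, even one that knows $p$ and $K$, there is an instance with $\mathcal R(K)\ge\theta_{\rm gap}\Psi_p(K)/612$.*

For these $S,A,H$, the minimax regret is therefore
$$\Theta\big(\theta_{\rm gap}\sqrt{\kappa MSAHK}\big)\qquad\text{whenever }K\ge\kappa MSAH\log^6(eK).$$
This threshold is optimal up to its logarithm, since Theorem 2 with uniform $p$ forces linear regret for $K\le\kappa MSAH$. For fixed reward and cost ranges, the rate improves the bound of Xu et al. [2025] by a factor of $H^{3/4}K^{1/4}$.

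Taking $q=p$ shows that $\Psi_p(K)\ge\min\{K,\sqrt{\kappa dK}\}$. Thus, once $K\ge\kappa M^2d\log^6(eK)$, RFVI is within a universal constant of optimal for all arrival distributions simultaneously.

**Corollary 1.** *For a time-inhomogeneous episodic MDP with rewards in $[0,1]$ and known $K$, a single phase of RFVI with a suitable rate has expected regret*
$$O\big(\sqrt{H^3SAK}+H^2SA\log^2(eK)\big).$$

The second term is smaller by a factor of $HS$ than that of Zamir et al. [2026].

We prove Theorem 1 by splitting the regret of a phase into a decision error and an estimation error, which are bounded in the subsections that follow.

### 5.1 Proof of Theorem 1

**One phase.** Condition on the history before a phase. For now, allow any length $n$, any nonempty $\mathcal M_+$ with $d|\mathcal M_+|\le n$, and any rates $\eta_m\in[\gamma/\sqrt n,\gamma]$. The choices in Algorithm 1 meet these conditions whenever some type is active.

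There are $N=d|\mathcal M_+|+1\le2n$ stored cells. Only blocks $j<J:=\lfloor\log_2n\rfloor+1$ are relevant. We generate outcomes from a *table* with an independent i.i.d. sequence for each cell, where the $i$th visit reads the $i$th entry.

Let $V^*$ and $\pi^*$ be the optimal value function and a deterministic greedy policy for $\ell_{t^*}$. Put $f^*(z)=\ell_{t^*}(z)+V^*(y')$. Let $u_m\in[0,1]$ be the expected loss of $\pi^*$ on type $m$, so that $\sum_mp_mu_m=(1-t^*)/\kappa$. Define
$$\Gamma=\sum_mp_m\eta_mu_m,\qquad \Lambda=d\sum_{m\in\mathcal M_+}\Big(\frac1{\eta_m}+\iota^2\Big)+n\sum_{m\notin\mathcal M_+}p_m.$$

Write $V_k,Q_k,f_k$ for the functions used on task $k$ of the phase, and $x_{k,0},\dots,x_{k,H}$ for the cells it visits. Let $\mathbb E_k$ condition on everything before its arrival. The Bellman residuals
$$\delta_{k,h}=P_{x_{k,h}}f_k-Q_k(x_{k,h})$$
telescope along the greedy trajectory. With the choice of $t_k$, this gives
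$$\mathbb E_kL_{t_k}=V_k(o)+\mathbb E_k\sum_h\delta_{k,h}\le\frac{1-t_k}{\kappa}+\mathbb E_k\sum_h\delta_{k,h}.\tag{8}$$

Summing over the phase, set
$$\Delta=\mathbb E\sum_k(t^*Y_k-X_k),\qquad U_\pm=\mathbb E\sum_k(t_k-t^*)_\pm Y_k,\qquad E_\pm=\mathbb E\sum_{k,h}(\delta_{k,h})_\pm.$$
Equations (1) and (8) imply
$$\Delta+U_++E_-\le\underbrace{U_-}_{\text{decision error}}+\underbrace{E_+}_{\text{estimation error}}.\tag{9}$$

**Lemma 1.** $U_-\le E_++8n\Gamma+2$.

**Lemma 2.** $E_+\le\frac18(E_++U_-)+O(n\Gamma+\Lambda)$.

Together, the lemmas give $E_++U_-\le\frac14(E_++U_-)+O(n\Gamma+\Lambda)$. Hence
$$\Delta=O(n\Gamma+\Lambda).\tag{10}$$

This already proves Corollary 1. Take $M=1$ and $c\equiv1$, so that $\kappa=1$ and the usual regret is $H\Delta$. If $K\ge d$, make the type active and use $n=K$ and $\eta_1=\min\{\gamma,\sqrt{d/K}\}$. If $K<d$, the trivial bound $HK$ suffices.

**The choice of rates.** We now average over the history before the phase. Put
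$$G_n=\sum_m\min\{np_m,d\iota^2\}\ge1.$$
Call type $m$ *frequent* if $np_m>4d\iota^2$. There are at most $n$ frequent types. Since $\mathbb Ee^{-k_m}\le e^{-(n-1)p_m/2}$, each satisfies
$$\Pr(4k_m<np_m)\le e^{1/2-np_m/4}\le2e^{-\iota}.$$
Thus, except with probability at most $1/n$, every frequent type has $4k_m\ge np_m$. The exceptional event contributes at most $1$ to $\mathbb E\Delta$.

Outside this event, every frequent type is active, so $n\sum_{m\notin\mathcal M_+}p_m\le4G_n$. If no type is active, this gives $\Delta\le n\le4G_n$.

Otherwise, every active type satisfies $\hat p_m\ge p_m$; for a type that is not frequent, this follows from $k_m\ge d\iota^2$. The vector $q_m=\kappa p_mu_m\mathbf 1\{m\in\mathcal M_+\}$ therefore lies in $\mathcal Q(\hat p)$. First-order optimality of $\hat q$ gives
$$\sum_{m\in\mathcal M_+}\frac{\kappa p_mu_m}{\sqrt{\hat q_m}}\le\sum_{m\in\mathcal M_+}\sqrt{\hat q_m}.$$
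Substituting the rates into (10), we obtain
$$\kappa\Delta=O\Big(\sum_{m\in\mathcal M_+}\sqrt{\kappa dn\hat q_m}+\kappa d\iota^2|\mathcal M_+|+\kappa G_n\Big).$$

Since $\sqrt{ab}\le\min\{a,\sqrt{ab}\}+b$, the sum is at most $\Psi_{\hat p}(n)+\kappa d|\mathcal M_+|$. Markov's inequality gives $d\iota^2\,\mathbb E|\mathcal M_+|\le G_n$. The map $p\mapsto\Psi_p(n)$ is concave, nondecreasing and zero at zero, and $\mathbb E\hat p\le4p$. Hence $\mathbb E\Psi_{\hat p}(n)\le4\Psi_p(n)$, and
$$\kappa\,\mathbb E\Delta=O(\Psi_p(n)+\kappa G_n).\tag{11}$$

**Summing the phases.** If $K\le\kappa$, then $\Psi_p(K)=K$ and (5) is trivial. Otherwise, the first $K$ tasks lie in phases of length $n\le K$, all with $\iota=O(\log(eK))$. Completing the last phase only increases the sum in (3). Now sum (11), using $\Psi_p(n)\le\sqrt{n/K}\,\Psi_p(K)$ and
$$\sum_nG_n=O\Big(\sum_m\min\{Kp_m,d\log^3(eK)\}\Big).$$
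This proves (5), and (6) follows.

For (7), put $l=\log^3(eK)$ and $q'_m=\min\{\kappa p_m,\kappa dl/K\}$. Let $q=q'/\max\{1,\sum_mq'_m\}\in\mathcal Q(p)$. Since $Kq_m\le\kappa dl$,
$$\min\Big\{K,\ \kappa\sum_m\min\{Kp_m,dl\}\Big\}=\sum_mKq_m\le\sqrt l\,\Psi_p(K).$$
Combining this with (5) and $\mathcal R(K)\le\theta_{\rm gap}K$ proves (7). ∎

The proofs of Lemmas 1 and 2 both use the following form of the total-variance argument.

**Lemma 3.** *Serve one task, of random type $m$, with a fixed deterministic policy. Let $Z_1,\dots,Z_{H+1}$ be bounded, with $Z_h$ determined by the history on reaching step $h$. Let $Z_h+b_h$ and $v_h$ be the conditional mean and variance of $Z_{h+1}$ given that history, and let $v_0=\mathrm{Var}(Z_1)$. For weights with $0\le a_o\le a_m$ for all $m$,*
$$\mathbb E\Big[a_ov_0+a_m\sum_{h=1}^Hv_h\Big]\le\mathbb E\Big[a_m\Big(Z_{H+1}^2-2\sum_{h=1}^HZ_hb_h\Big)\Big].$$

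*Proof.* The conditional mean of $Z_{h+1}^2$ is at least $Z_h^2+2Z_hb_h+v_h$. Multiply by $a_m$, sum over $h$, and use $a_ov_0\le\mathbb E[a_mZ_1^2]$. ∎

### 5.2 Analysis of Estimation Errors

Let $g_k=f^*-f_k\in[-1,1]$, and consider a visit to a stored cell $x$ while block $j$ is in use. Define
$$B_{x,j}=2^j\big|(P_x-\hat P_{x,j})f^*\big|+\min_i\Big(4\lambda_i2^j\,\widehat{\mathrm{Var}}_{x,j}(f^*)+\frac{2\beta_i}{\lambda_i}\Big)+\frac\iota\gamma,$$
$$W_{x,j}(g)=2^j\Big[(\hat P_{x,j}-P_x)g+4\gamma\widehat{\mathrm{Var}}_{x,j}(g)-6\gamma\mathrm{Var}_x(g)\Big]_+.$$
From (4) and $\widehat{\mathrm{Var}}(f_k)\le2\widehat{\mathrm{Var}}(f^*)+2\widehat{\mathrm{Var}}(g_k)$, we get
$$(\delta_{k,h})_+\le2^{-j}B_{x,j}+2^{-j}W_{x,j}(g_k)+6\gamma\mathrm{Var}_x(g_k).\tag{12}$$
Let $\sum'$ denote the sum over all such visits. Block $j$ of a cell is in use for at most $2^{j+1}$ of its visits.

**Lemma 4.** $\mathbb E\sum'2^{-j}B_{x,j}\le92(n\Gamma+\gamma\Delta)+O(\Lambda)$.

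*Proof.* Let $n_x$ be the number of visits to $x$ in the phase, and let $\sigma_x^2=\mathrm{Var}_x(f^*)$. Whether $x$ is selected for the $2^j$th time is decided without reading block $j$. Thus $\{n_x\ge2^j\}$ is independent of $B_{x,j}$, and the left side is at most
$$2\,\mathbb E\sum_{x\text{ stored}}\ \sum_{j:\,2^j\le n_x}\mathbb E[B_{x,j}].$$

Put $v=2^j\sigma_x^2$. The first term of $B_{x,j}$ has mean at most $\sqrt v\le\lambda_iv+1/\lambda_i$, and the empirical variance has mean at most $\sigma_x^2$. Hence
$$\mathbb EB_{x,j}\le\min_i(5\lambda_iv+3\beta_i/\lambda_i)+\iota/\gamma.$$

If $v\ge\eta_x^{-2}$, choose $i=0$. The minimum is then at most $23\eta_xv$, and these terms sum to at most $46\eta_xn_x\sigma_x^2$.

Otherwise, choose the largest admissible $i$ with $\lambda_i^2v<1$. The minimum is at most $(23+3i)/\lambda_i$. There are two cases.

- If $i$ is not the top admissible index, then $\lambda_i^2v\in[1/4,1)$, which holds for at most two values of $j$. These terms sum to at most $2\sum_i(23+3i)2^{-i}/\eta_x=104/\eta_x$.
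- If $i$ is the top index, then $\lambda_i>\gamma/2$ and $i\le\log_2\sqrt n$. Each such term is $O(\iota)$.

Since $J=O(\iota)$, the total is at most $92\,\mathbb E\sum_x\eta_xn_x\sigma_x^2+O(\Lambda)$.

To bound the variance sum, let $Z_h^*$ be the loss at price $t^*$ accumulated before step $h$, plus $V^*$ at the current node. Then $Z^*_h\in[0,1]$, and its drifts $b_h^*$ are nonnegative by Bellman optimality. Over the whole phase, these drifts have expected sum $\Delta$. Lemma 3 with weights $\eta$ gives, for each task,
$$\mathbb E_k\sum_h\eta_{x_{k,h}}\sigma^2_{x_{k,h}}\le\mathbb E_k[\eta_mL_{t^*}]=\Gamma+\mathbb E_k\Big[\eta_m\sum_hb_h^*\Big].$$
Summing over tasks and using $\eta_m\le\gamma$ gives $\mathbb E\sum_x\eta_xn_x\sigma_x^2\le n\Gamma+\gamma\Delta$. ∎

The next lemma adapts the profile argument of Zhang et al. [2024] to a price that depends on the data.

**Lemma 5.** $\mathbb E\sum'2^{-j}W_{x,j}(g_k)=O(N\iota^2)$.

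*Proof.* Fix $g$ with values in $[-1,1]$. Put $w=g-P_xg$ and $\zeta=w+4\gamma w^2$. Then $\zeta^2\le2w^2$ and $|\gamma\zeta|\le1$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives
$$P_xe^{\gamma\zeta}\le\exp(6\gamma^2\mathrm{Var}_x(g)).$$
Since $\widehat{\mathrm{Var}}(g)\le\hat Pw^2$ and $e^{a_+}\le1+e^a$, it follows that
$$\mathbb E\,e^{\gamma W_{x,j}(g)}\le2.\tag{13}$$

Let $R=NJ$. Consider words $\omega$ of length $R$ in which each stored cell occurs $J$ times. There are at most $N^R$ such words. A prefix of $\omega$ specifies a number of complete blocks for each stored cell. Together with a grid price $t$, it defines a run of Algorithm 2 on the table.

Let $W^\omega_{x,j}$ be the maximum of $W_{x,j}(f^*-f^t)$ over these $(R+1)(D+1)$ runs. For fixed $\omega$, the functions appearing at step $h$ depend only on table entries at later steps. Conditional on those entries, the variables $W^\omega_{x,j}$ at step $h$ are independent. By (13), each has $e^{\gamma W^\omega_{x,j}}$ with conditional mean at most $2(R+1)(D+1)$. Integrating out steps $0,1,\dots,H$ in turn gives
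$$\mathbb E\exp\Big(\gamma\sum_{x,j}W^\omega_{x,j}\Big)\le\big(2(R+1)(D+1)\big)^R.$$
Summing over words and applying Jensen's inequality yields
$$\mathbb E\max_\omega\sum_{x,j}W_{x,j}^\omega\le\frac R\gamma\log\big(2N(R+1)(D+1)\big)=O(N\iota^2).$$

The order in which blocks are actually completed extends to one of these words, and every task uses a prefix of it. The sum in the lemma is therefore at most twice the maximum above. ∎

*Proof of Lemma 2.* Let $Z_h^k\in[0,1]$ be the loss at price $t_k$ accumulated before step $h$, plus $V_k$ at the current node. Apply Lemma 3 with unit weights to $Z_h=Z_h^*-Z_h^k\in[-1,1]$. Its drift is $b_h^*-\delta_{k,h}$, and its conditional variance is $\mathrm{Var}_{x_{k,h}}(g_k)$. By (1),
$$Z_{H+1}^2=(t^*-t_k)^2(Y_k-1/\kappa)^2\le|t^*-t_k|Y_k.$$
Summing over tasks and using (9),
$$\mathbb E\sum_{k,h}\mathrm{Var}_{x_{k,h}}(g_k)\le U_++U_-+2(\Delta+E_++E_-)\le4(E_++U_-).\tag{14}$$

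Two kinds of visits are not covered by (12). First visits to stored cells contribute at most $N$ to $E_+$. At cells of inactive types, the residual is the expected step loss, so these visits contribute at most $n\sum_{m\notin\mathcal M_+}p_m$.

Now sum (12) and apply Lemmas 4 and 5, (14), and $\Delta\le E_++U_-$. This gives
$$E_+\le(92+24)\gamma(E_++U_-)+O(n\Gamma+\Lambda).$$
Finally, $116\gamma<1/8$. ∎

### 5.3 Analysis of Decision Errors

Apart from rounding, the price falls below $t^*$ only when losses are overestimated. We first bound the overestimate in a single backup.

**Lemma 6.** *Fix a stored cell $x$ and a function $f$ with values in $[0,1]$. Let $\sigma^2=\mathrm{Var}_x(f)$ and*
$$\xi_x(f)=\max_{j<J}(\mathcal T_{x,j}f-P_xf)_+.$$
*Then $\mathbb E\xi_x(f)\le\eta_x\sigma^2$ and $\Pr(\xi_x(f)>\gamma\sigma^2)\le Je^{-\iota}$.*

*Proof.* Assume $\sigma>0$, since otherwise $\xi_x(f)=0$ almost surely. Let $w_1,\dots,w_{2^j}$ be the values of $f-P_xf$ in block $j$, with empirical mean $\bar w$ and variance $\hat\sigma^2$. Since $P_xf\ge0$, the clipping in (4) creates no overestimate.

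We have $\mathbb Ee^{\gamma\sum w_l}\le e^{2^j\gamma^2\sigma^2}$. Hence $\bar w\le\gamma\sigma^2+\iota/(\gamma2^j)$ except with probability $e^{-\iota}$. A union bound over $j$ proves the second claim.

For the first claim, fix $\lambda=\lambda_i$ and $\beta=\beta_i$, and put
$$\Sigma=\sum_l(\lambda w_l-\lambda^2w_l^2),\qquad v_j=2^j\lambda^2\sigma^2.$$
When $\bar w\ge0$, we have $\Sigma=2^j\lambda(\bar w-\lambda\bar w^2-\lambda\hat\sigma^2)\ge2^{j-1}\lambda(\bar w-2\lambda\hat\sigma^2)$. Thus, in all cases,
$$\Big(\bar w-2\lambda\hat\sigma^2-\frac{2\beta}{\lambda2^j}\Big)_+\le\frac{2\lambda\sigma^2}{v_j}(\Sigma-\beta)_+.\tag{15}$$

The inequality $e^{a-a^2}\le1+a$ for $|a|\le1/2$ gives $\mathbb Ee^\Sigma\le1$. Hence $\mathbb E(\Sigma-\beta)_+\le e^{-\beta}$.

When $v_j\le1$, we need a better bound. Take $\tau=1+\log(1/v_j)\ge1$. Using $\Sigma\le\lambda\sum w_l$ and $e^{\tau a}\le1+\tau a+e^\tau a^2$ for $|a|\le1$, we get $\mathbb Ee^{\tau\Sigma}\le\exp(v_je^\tau)=e^e$. Since $a_+\le e^{\tau a-1}$,
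$$\mathbb E(\Sigma-\beta)_+\le e^{e-1}e^{-\beta}v_j^\beta\le6e^{-\beta}v_j^2.$$

The expectation of (15) is therefore at most $12\lambda\sigma^2e^{-\beta}\min\{v_j,1/v_j\}$. Because $v_j$ doubles with $j$, these minima sum to at most $4$. Finally, $\xi_x(f)$ is at most the sum of the left side of (15) over $i$ and $j$, so
$$\mathbb E\xi_x(f)\le48\eta_x\sigma^2\sum_{i\ge0}2^ie^{-i-6}\le\eta_x\sigma^2.\qquad∎$$

Lemma 6 cannot be applied to $f_k$, which depends on the samples at $x$ through the visit counts and the price. We apply it instead to an envelope that depends on neither. Write $\rho=\rho_{t^*}$.

**Lemma 7.** *There is a random variable $\Xi\ge0$ such that $(t_k-t^*)_-\le\kappa\Xi+1/D$ for every task of the phase, and*
$$\mathbb E\Xi\le2\rho\Gamma,\qquad\Pr(\kappa\Xi>2\gamma\rho)\le1/n.$$

*Proof.* Define $\bar V$ backward from $\bar V=0$ at step $H+1$. At node $y$, let $x$ be the cell chosen by $\pi^*$, and set
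$$\bar f(z)=\ell_{t^*}(z)+\bar V(y'),\qquad\bar V(y)=P_x\bar f+\xi_x(\bar f),$$
with $\xi_x=0$ if $x$ is not stored. This definition uses all $J$ blocks of each stored cell, whether or not the algorithm reads them. It has three consequences.

1. The function $\bar f$ at step $h$ depends only on table entries at later steps.
2. Since $\bar V(y)\le\sup\bar f$, we have $0\le\bar V\le\rho(H-h+1)/H$ at step $h\ge1$.
3. Since $\bar V(y)\ge\mathcal T_{x,j}\bar f$ for every block of a stored cell, monotonicity and induction give $V^t\le\bar V$ for all $t\le t^*$, before every task.

Freeze the table, and let $\mathbb E^*$ average over a fresh task served by $\pi^*$. Put
$$\Xi=\mathbb E^*\sum_{h=0}^H\xi_{x_h}(\bar f).$$
Unrolling the recursion gives $\bar V(o)=(1-t^*)/\kappa+\Xi$. By property 3, every grid price $t\le t^*-\kappa\Xi$ passes the test in Algorithm 1. This proves the bound on $t_k$.

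Next apply Lemma 3 to the accumulated loss plus $\bar V$ along the fresh task. This process lies in $[0,\rho]$ and has drift $-\xi_{x_h}(\bar f)$. The weights $\eta$ and the unit weights give, respectively,
$$\mathbb E^*\sum_h\eta_{x_h}\mathrm{Var}_{x_h}(\bar f)\le\rho\Gamma+2\gamma\Xi,\qquad \mathbb E^*\sum_h\mathrm{Var}_{x_h}(\bar f)\le\rho/\kappa+2\Xi.$$

By property 1, Lemma 6 applies conditionally on the later steps. The visit probabilities of $\pi^*$ do not depend on the table. Its first claim therefore gives $\mathbb E\Xi\le\rho\Gamma+2\gamma\mathbb E\Xi$. Its second gives $\Xi\le\gamma(\rho/\kappa+2\Xi)$, except with probability $NJe^{-\iota}\le1/n$. Rearranging proves both statements. ∎

The factor $\rho$ in Lemma 7 is what gives the optimal dependence on $\kappa$. It cancels the factor $1/\rho$ by which expensive actions can amplify a pricing error.

*Proof of Lemma 1.* Let $e_k=(t_k-t^*)_-$, which is determined before task $k$. Since $1/D\le\rho/4$, Lemma 7 gives $\Pr(e_k>\rho/2)\le1/n$. These events contribute at most $1$ in total to $U_-$.

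If $e_k\le\rho/2$, then $\rho_{t_k}\ge\rho-e_k\ge\rho/2$. By (2) and (8),
$$e_k\,\mathbb E_kY_k\le\frac{2e_k}{\rho}\Big(\frac2\kappa+\mathbb E_k\sum_h(\delta_{k,h})_+\Big)\le\frac{4e_k}{\kappa\rho}+\mathbb E_k\sum_h(\delta_{k,h})_+.$$
Lemma 7 and $\kappa\rho\ge1$ give $4\mathbb Ee_k/(\kappa\rho)\le8\Gamma+1/n$. Summing over the $n$ tasks proves the lemma. ∎

### 5.4 Proof of Theorem 2

**Construction.** Let $q$ attain $\Psi_p(K)$. When $q_m>0$, set
$$\alpha_m=\frac{q_m}{2\kappa p_m}\le\frac12,\qquad \epsilon_m=\frac1{17}\min\Big\{1,\sqrt{\frac{\kappa d}{Kq_m}}\Big\}.$$
Otherwise, set $\alpha_m=\epsilon_m=0$.

There are two absorbing states, *good* and *bad*, and $S'=S-2$ waiting states. The initial state is uniform over the waiting states. Call a pair consisting of a type and a waiting state a *context*.

Let $H_0=\lfloor H/2\rfloor$. At steps $h<H_0$, action 1 leaves a waiting state unchanged. Every other pair $(h,a)$ with $h\le H_0$ is an *arm*. The number of arms is $I=(A-1)H_0+1\ge\max\{2,AH/6\}$, so $S'I\ge d/18$.

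An arm sends a type-$m$ task to the bad state with probability $\alpha_m$, and otherwise to the good state. Each context has one special arm, whose failure probability is instead $\alpha_m(1-\epsilon_m)$. Choose the special arms independently and uniformly. Steps $h>H_0$ in the bad state yield $(r_{\min},c_{\max})$. All other steps yield $(r_{\max},c_{\min})$.

**Reduction to failures.** If a policy sends an expected fraction $F$ of the tasks to the bad state, its ratio is
$$\theta_{\max}-\theta_{\rm gap}\frac{\kappa v}{1+(\kappa-1)v},\qquad v=(1-H_0/H)F.$$
Every policy has $F\le\sum_mp_m\alpha_m\le1/(2\kappa)$. On this range, the fraction has derivative at least $4\kappa/9$ in $v$. Let $F^*$ be the failure rate when special arms are always used. Since $1-H_0/H\ge1/2$,
$$\mathcal R(K)\ge\tfrac29\kappa\theta_{\rm gap}K(F-F^*).\tag{16}$$

**Identifying the special arm.** Fix a task $k$, a context of a type $m$ with $q_m>0$, and the special arms of all other contexts. Waiting reveals no information. Thus the earlier history and the algorithm's random seed determine the arm $\hat\imath$ that it would use in this context.

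Let $\mathbb P_i$ be the law of that history and seed when arm $i$ is special. Let $\mathbb P_0$ be the law when this context has no special arm. Let $N_i$ count earlier uses of arm $i$ in the context. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\alpha_m\epsilon_m^2\,\mathbb E_{\mathbb P_0}N_i.$$
Also $\sum_i\mathbb E_{\mathbb P_0}N_i\le Kp_m/S'$. By Pinsker's and Jensen's inequalities,
$$\frac1I\sum_i\mathbb P_i(\hat\imath=i)\le\frac1I+\epsilon_m\sqrt{\frac{Kq_m}{\kappa S'I}}\le\frac12+\frac{\sqrt{18}}{17}<\frac34.$$

The context of task $k$ is independent of the earlier history. Averaged over the special arms, we therefore have
$$K(F-F^*)\ge\frac14\sum_mKp_m\alpha_m\epsilon_m=\frac{\Psi_p(K)}{136\,\kappa}.$$
Some choice of special arms attains at least this average, and (16) completes the proof. ∎

## 6 Conclusion

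We determined the minimax regret of reward-to-cost scheduling with multi-stage tasks up to a universal constant, after a burn-in that is optimal up to logarithms. The same algorithm adapts to every arrival distribution. Our guarantees are in expectation, as is the objective, and we have not optimized constants or run experiments. It remains open whether the factor $\log^{3/2}(eK)$ can be removed in the window $\kappa MSAH<K<\kappa MSAH\log^6(eK)$.
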